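# Comparing SAT Encodings of Linear Constraints: An Exact Criterion for Exponential Gaps in Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

SAT encodings of linear constraints are usually compared by size and propagation strength. Neither measure reflects what a clause learning solver can do with the auxiliary variables. We compare encodings by the length of resolution refutations, on instances made of clauses and any number of separately encoded copies of a constraint.

For any two fixed CNF encodings of the same constraint, we give a finite criterion that decides whether the first can be exponentially better than the second. If it holds, some instances have polynomial refutations under the first encoding and only exponential ones under the second. If it fails, every refutation of length $S$ under the first yields one of length $2^{S^{o(1)}}$ under the second. This improves to $O(S)$ when the auxiliary variables of the first are functions of its inputs.

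It follows that the decision diagram encoding of a linear constraint is exponentially better, on some such instances, than every encoding whose number of variables is below the width of the diagram minus one. For a pseudo-Boolean constraint with $n$ inputs and $M\ge3$ maximal solutions, avoiding such a gap for all orders of the diagram requires $M$ variables, and $M+n$ suffice.

## 1. Introduction

A linear integer (LI) constraint $a_1x_1+\dots+a_nx_n\le a_0$ can be translated into clauses through adders, sorting networks or multi-valued decision diagrams (MDDs). Abío, Mayer-Eichberger and Stuckey (2020) ask which translation is best. They classify the encodings by size and by the consistency that unit propagation maintains, and then compare them experimentally. The two comparisons do not agree. The domain consistent MDD encoding leads on some benchmarks, sorting networks lead on sports scheduling, and an encoding that is not even consistent leads on most knapsack problems.

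Those authors also observe that auxiliary variables can reduce the search exponentially. The natural measure of this effect is the length of resolution refutations. A clause learning solver produces such a refutation, and with restarts and suitable decisions it can match any refutation up to a polynomial (Pipatsrisawat & Darwiche, 2011). We therefore ask: *given two encodings of a constraint, can replacing one by the other make refutations exponentially longer?*

Earlier work gives examples. Hertel, Hertel and Urquhart (2007) separate two natural encodings of one problem. Chew, de Colnet, Slivovsky and Szeider (2024) show that the variable order matters exponentially for parity constraints. Variables naming small conjunctions are known to strengthen resolution (Atserias & Bonet, 2004; Segerlind, Buss, & Impagliazzo, 2004). General theories of encodings, on the other hand, concern the inference available within one encoded constraint (Bessiere, Katsirelos, Narodytska, & Walsh, 2009; Gwynne & Kullmann, 2013).

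The closest idea is a heuristic of Chu and Stuckey (2013): a new literal may be useful when it expresses something that no conjunction of existing literals does. We prove that this is the exact criterion when the new variables are functions of the inputs. However, the MDD encoding and the compact sorting network encodings keep only one direction of each definition, so their variables are not functions of the inputs. Covering them takes an iterated criterion, which we call a *leak*, and a new simulation. To our knowledge, no criterion for arbitrary pairs of encodings was known.

Our contributions are the following.

- A dichotomy for any two fixed encodings $E,E'$ of a constraint. The encoding $E'$ is exponentially better on some instances if and only if $E$ has a leak with respect to $E'$ (Theorem 5 and Table 1).
- A lower bound for LI constraints. An encoding that is never exponentially worse than an MDD of width $W$ has at least $W-1$ variables (Theorem 12).
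- A nearly exact bound for pseudo-Boolean (PB) constraints with $M\ge3$ maximal solutions. The fewest variables with which an encoding is never exponentially worse than the MDD in any order is between $M$ and $M+n$ (Theorem 13).

| Case | Length with $E'$ | Length with $E$ | Instances |
|---|---|---|---|
| Leak | $N^{O(1)}$ | $2^{\Omega(N)}$ | some |
| No leak | $S$ | at most $2^{S^{o(1)}}$ | all |
| No leak, $E'$ functional | $S$ | $O(S)$ | all |

*Table 1: Refutation lengths for two fixed encodings of one constraint.*

Throughout, each copy of the constraint has its own auxiliary variables. The hard instances are crafted and contain many copies.

Section 2 fixes the terminology, and Section 3 states the dichotomy. Sections 4 and 5 establish its two directions. Section 6 applies it to linear constraints, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Resolution and Encodings

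### 2.1 Resolution

We identify a partial assignment $\sigma$ with its set of true literals. For a set of literals $\sigma$, the clause consisting of their negations is written $\neg\sigma$. The formula $F|\sigma$ results from $F$ by deleting satisfied clauses and false literals.

A *derivation* from a CNF $F$ is a sequence of clauses, called *lines*. Each line is a tautology, or contains a clause of $F$, an earlier line, or a resolvent of two earlier lines. A *refutation* derives the empty clause. We write $\mathrm{Res}(F)$ for the least length of a refutation, which is $\infty$ if $F$ is satisfiable.

It is standard that a shortest refutation can be taken *strict*: no line is a tautology, and every line is a clause of $F$ (an *axiom*) or exactly a resolvent. Clauses of $F$ count only when they are used.

**Lemma 1.**

1. *Restricting the lines of a derivation from $F$ by $\sigma$ gives a derivation from $F|\sigma$.*
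2. *The clause $\neg\sigma$ has a derivation from $F$ of length at most $\mathrm{Res}(F|\sigma)$.*
3. *(Case analysis.) Let $D$ be a clause and take a decision tree. Suppose that for the assignment $\alpha$ at each leaf, $D\vee\neg\alpha$ is a tautology, or contains a clause of $F$ or a derived clause. Then $D$ can be derived with one more line per tree node.*

*Proof.* For 1, a resolution on an assigned variable becomes a weakening. For 2, add $\neg\sigma$ to every line. For 3, derive $D\vee\neg\alpha$ at every node, from the leaves up. ∎

### 2.2 Encodings and Instances

A *constraint* is a nonempty set of assignments, its *solutions*, to a nonempty finite set $X$ of Boolean *inputs*. An *encoding* is a CNF over $X$ and some *auxiliary* variables whose models, restricted to $X$, are exactly the solutions. It is *functional* if each solution extends to just one model. When we count the variables of an encoding, we include the inputs.

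An *instance* $I$ consists of a CNF $G$ and a list of *copies* of the constraint. Each copy is placed on a tuple of distinct variables, and different tuples may overlap. The formula $I[E]$ is $G$ together with the encoding $E$ of every copy, each with fresh auxiliary variables. We put $\mathrm{Res}(I,E)=\mathrm{Res}(I[E])$.

We say that $E'$ *beats* $E$ if there are instances $I_N$ with
$$\mathrm{Res}(I_N,E')=N^{O(1)}\qquad\text{and}\qquad \mathrm{Res}(I_N,E)=2^{\Omega(N)}.$$

Lazy clause generation (Ohrimenko, Stuckey, & Codish, 2009) with explanations over $X$ fits this model. It corresponds to the encoding consisting of all implied clauses over $X$.

### 2.3 Linear Constraints and the MDD Encoding

In an LI constraint we take $a_1,\dots,a_n>0$ and $x_i\in[0,d_i]$ with $d_i\ge1$. The inputs are the variables $y_i^j$ of the order encoding, meaning $x_i\ge j$. A PB constraint has all $d_i=1$.

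Fixing $x_1,\dots,x_{i-1}$ leaves a constraint $a_ix_i+\dots+a_nx_n\le\alpha$. Level $i$ of the MDD has one node for each equivalence class of these constraints. The child $\nu_j$ of a node $\nu$ is obtained by setting $x_i=j$. The *width* is the largest number of satisfiable nodes on a level.

The encoding $\mathsf{MDD}$ of Abío et al. (2020) has a variable $z_\nu$ for each node. Besides the clauses $y_i^{j+1}\to y_i^j$, it asserts the root and the true terminal, denies the false terminal, and contains
$$\neg z_\nu\vee\neg y_i^j\vee z_{\nu_j}\qquad(\nu\text{ on level }i,\ 0\le j\le d_i),$$
where $y_i^0$ is true. Let $p$ be a solution and $\nu$ a node on level $i$. Resolving along one path of the diagram gives two facts.

- **(M1)** If the first $i-1$ values of $p$ lead to $\nu$, then $\neg p\vee z_\nu$ has a derivation of length $O(n)$.
- **(M2)** If the remaining values of $p$ violate $\nu$, then $\neg p\vee\neg z_\nu$ has a derivation of length $O(n)$.

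## 3. Comparing Encodings through Leaks

Fix two encodings $E$ and $E'$ of one constraint, and let $\Omega$ be the set of models of $E$.

### 3.1 Hulls and Leaks

For $T\subseteq\Omega$, let $\mathrm{lit}(T)$ be the set of literals true in all members of $T$. The *hull* of $T$ is
$$\mathrm{hull}(T)=\{\mu\in\Omega:\mu\supseteq\mathrm{lit}(T)\}.$$
This is the smallest superset of $T$ that a conjunction of literals of $E$ can describe. In particular, $\mathrm{lit}(\emptyset)$ contains all literals and $\mathrm{hull}(\emptyset)=\emptyset$. A set is *closed* if it equals its hull.

Let $\mu\in\Omega$, and let $\rho,\sigma$ be sets of literals of $E'$. Consider the models of $E'$ that have the same inputs as $\mu$ and satisfy $\rho$. We call $\mu$ *compatible* with $\rho$ if there is such a model. We say that $\mu$ *forces $\sigma$ given $\rho$* if all such models satisfy $\sigma$.

**Definition.** A *leak* of $E$ with respect to $E'$, of *depth* $t\ge1$, consists of partial assignments $\emptyset=\rho_0\subsetneq\rho_1\subsetneq\dots\subsetneq\rho_t$ to the variables of $E'$, nonempty sets $T_1,\dots,T_t\subseteq\Omega$, and a model $q\in\Omega$. With $T_0=\Omega$, we require:

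1. for $1\le j\le t$, the set $T_j$ lies in $\mathrm{hull}(T_{j-1})$, and each of its members forces $\rho_j$ given $\rho_{j-1}$;
2. $q$ lies in $\mathrm{hull}(T_t)$ and is not compatible with $\rho_t$.

Informally, a refutation using $E'$ records $\rho_1$, then $\rho_2$, and so on. A refutation using $E$ can record only the corresponding hulls. These eventually admit a model that $\rho_t$ excludes.

The depth is at most the number of variables of $E'$, so the existence of a leak is decidable. It depends only on the two sets of models. Adding implied clauses to strengthen propagation therefore never affects it.

**Example 2.** Let $E$ be $\mathsf{MDD}$ for $x_1+x_2+x_3+x_4\le2$. Extend each solution to a model by giving $z_\nu$ the truth value of the constraint of $\nu$. Every suffix sum of $1010$ lies between those of $1100$ and $0011$. Hence the model over $1010$ is in the hull of the models over $1100$ and $0011$.

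The adder encoding (Warners, 1998) has a variable for $x_1\oplus x_2$. Its negation is forced by $1100$ and $0011$, and is incompatible with $1010$. The odd-even sorting network (Eén & Sörensson, 2006) has a wire for $(x_1\wedge x_2)\vee(x_3\wedge x_4)$ with the same properties. So $\mathsf{MDD}$ has a leak of depth 1 with respect to each of them.

**Example 3.** Depth 1 is not always enough. Take the trivial constraint $x_1+x_2\le2$, let $E$ be empty, and let $E'$ express
$$(x_1=x_2)\to z_1,\qquad z_1\wedge(x_1\ne x_2)\to z_2,\qquad z_2\to x_1\vee x_2.$$
A leak of depth 2 is given by $\rho_1=\{z_1\}$, $T_1=\{00,11\}$, $\rho_2=\{z_1,z_2\}$, $T_2=\{01,10\}$ and $q=00$.

In a leak of depth 1, the set $T_1$ is not closed, so it contains $\{00,11\}$ or $\{01,10\}$. The first pair jointly forces only $z_1$, with which every input is compatible. The second jointly forces nothing. So no such leak exists.

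**Example 4.** For $x_1+x_2+x_3+x_4\le3$, let $E$ be the single clause $\neg x_1\vee\dots\vee\neg x_4$, and let
$$E'=(\neg x_1\vee\neg x_2\vee z)\wedge(\neg z\vee\neg x_3\vee\neg x_4).$$
Assume condition 1 of the definition. By induction on $j$, each member of $\mathrm{hull}(T_j)$ satisfies the input literals of $\rho_j$, has $x_1=x_2=1$ if $z\in\rho_j$, and has $x_3=x_4=1$ if $\neg z\in\rho_j$. It is thus compatible with $\rho_j$, and there is no leak.

### 3.2 The Dichotomy

**Theorem 5.** *Let $E$ and $E'$ be encodings of the same constraint. Then $E'$ beats $E$ if and only if $E$ has a leak with respect to $E'$. More precisely, the following hold, with constants depending on $E$ and $E'$.*

1. *If there is a leak of depth $t$, there are instances $I_N$ of size $N^{O(t)}$ with $\mathrm{Res}(I_N,E')=N^{O(t)}$ and $\mathrm{Res}(I_N,E)=2^{\Omega(N)}$.*
2. *If there is no leak, every instance with $\mathrm{Res}(I,E')\le S$, where $S\ge4$, satisfies*
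$$\log\mathrm{Res}(I,E)\le2^{O(\sqrt{\log S\log\log S})}=S^{o(1)}.$$
3. *If $E'$ is functional and there is no leak of depth 1, then $\mathrm{Res}(I,E)=O(\mathrm{Res}(I,E'))$ for all instances.*

The three parts follow from Proposition 9, Proposition 11 and Lemma 10, respectively. By Example 2, the adder encoding beats the domain consistent $\mathsf{MDD}$ already for a constraint on four variables.

## 4. Separating Encodings with a Leak

### 4.1 Background

We start from the ordering principle (Krishnamurthy, 1985). It has short refutations (Stålmarck, 1996), but they need wide clauses even in its 3-CNF form (Bonet & Galesi, 2001). Segerlind et al. (2004) substitute functions for the variables of such a formula and remove wide clauses by a random restriction. We follow that approach, and also use the familiar device of hiding a variable in an exclusive or (see Ben-Sasson, 2009). What is new is that each variable stands for a whole hard instance, so the construction can be nested along a leak.

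For $N\ge3$, the formula $\mathrm{OP}_N$ has variables $u_{jk}$, meaning that $j$ is at most $k$ in some order, and chain variables $c_{j0},\dots,c_{jN}$. With indices in $[1,N]$, its clauses are
$$u_{jk}\vee u_{kj},\qquad \neg u_{ij}\vee\neg u_{jk}\vee u_{ik}\quad(i,j,k\text{ distinct}),$$
$$c_{j0},\qquad\neg c_{j,k-1}\vee\neg u_{jk}\vee c_{jk},\qquad\neg c_{jN}.$$
The first family includes the units $u_{jj}$. The second row says that $j$ is not the least element.

**Lemma 6.** *$\mathrm{OP}_N$ has a strict refutation of length $O(N^3)$ in which each line has at most two positive literals.*

### 4.2 Construction of the Instances

Fix a leak and put $\kappa=\max\{2,|T_1|,\dots,|T_t|\}$. Let $P_j$ be the set of input parts of the members of $T_j$.

Consider the decision tree that reads the inputs in a fixed order and rejects once the values read agree with no member of $P_j$. It has $O(\kappa|X|)$ nodes. Let $H_j$ contain the clause $\neg\alpha$ for each rejecting leaf $\alpha$. Then $H_j$ expresses membership in $P_j$.

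We define instances $J_t,\dots,J_0$, whose copies lie on disjoint tuples. The instance $J_t$ has one copy, and unit clauses fixing its inputs to those of $q$.

The instance $J_{j-1}$ has two *gadgets* for each variable $v$ of $\mathrm{OP}_N$. A gadget has fresh duplicates of all variables and constraint copies of $J_j$. It also has two further variables, its *shares*, whose exclusive or is its *flag*. We read $v$ as the conjunction of the flags of its two gadgets. The clauses are as follows, where $\beta$ ranges over assignments to the shares of a gadget.

- **(W1)** $\neg\beta\vee D$, for $\beta$ with flag 0 and each clause $D$ of the gadget's duplicate of $J_j$.
- **(W2)** $\neg\beta\vee D$, for $\beta$ with flag 1 and each $D\in H_j$, on each constraint copy of the gadget.
- **(W3)** $\neg\alpha$, for each clause of $\mathrm{OP}_N$ and each assignment $\alpha$ to the at most 12 shares of its variables that falsifies it.

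Restricting $J_j[E]$ or $J_j[E']$ by a partial assignment to the variables of the encoding means restricting every copy.

Let $h$ bound the lengths of derivations from $E'$ of these clauses:
$$\neg p\vee\neg\rho_{j-1}\vee\ell\quad(p\in P_j,\ \ell\in\rho_j),\qquad\quad\neg p\vee\neg\rho_t\quad(p\text{ the input part of }q).\tag{1}$$
The definition of a leak says that $E'$ implies them. By case analysis, we can take $h\le2^{m+1}$ if $E'$ has $m$ variables.

**Lemma 7.** *Let $s_j=\mathrm{Res}(J_j[E']|\rho_j)$. Let $r_j$ be the number of copies in $J_j$, and put $k_j=2r_j|\rho_j\setminus\rho_{j-1}|$. With absolute constants, $s_t=O(h+|X|)$ and*
$$s_{j-1}=O\big(N^2s_j+N^2k_j\kappa(h+|X|)+N^3k_j^3\big).$$

Put $\lambda_0=\emptyset$ and $\lambda_j=\mathrm{lit}(T_j)$ for $j\ge1$. Since $T_j\subseteq\mathrm{hull}(T_{j-1})$, we have $\lambda_{j-1}\subseteq\lambda_j$.

**Lemma 8.** *For $1\le j\le t$,*
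$$\mathrm{Res}(J_{j-1}[E]|\lambda_{j-1})\ge\min\big\{e^{(N-2)/(4\kappa)},\ \mathrm{Res}(J_j[E]|\lambda_j)\big\}.$$

Lemmas 6–8 are proved in the Appendix.

**Proposition 9.** *The instance $I_N=J_0$ satisfies $\mathrm{Res}(I_N,E)\ge e^{(N-2)/(4\kappa)}$. For fixed encodings, its size and $\mathrm{Res}(I_N,E')$ are $N^{O(t)}$.*

*If $t=1$ and $|\rho_1|=1$, then $I_N$ has $O(N^2)$ copies. In that case its number of clauses and $\mathrm{Res}(I_N,E')$ are $O(N^3+N^2\kappa(h+|X|))$, with absolute constants.*

*Proof.* The model $q$ satisfies $\lambda_t$, so $J_t[E]|\lambda_t$ is satisfiable. Applying Lemma 8 for $j=t,\dots,1$ gives the lower bound. Each level has at most $6N^2$ gadgets, so $r_j\le(6N^2)^{t-j}$. The upper bounds now follow from the construction and Lemma 7. ∎

## 5. Simulating Encodings without a Leak

### 5.1 Functional Encodings

**Lemma 10.** *Let $E$ have $m$ variables, and let $\varphi$ map each model of $E$ to a model of $E'$ with the same inputs. Suppose that $\Omega_\ell=\{\mu:\ell\in\varphi(\mu)\}$ is closed for every auxiliary literal $\ell$ of $E'$. Then $\mathrm{Res}(I,E)\le2^{m+1}\mathrm{Res}(I,E')$ for every instance $I$.*

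*Proof.* Take a strict refutation of $I[E']$. Replace each auxiliary literal $\ell$ by the clause $\neg\mathrm{lit}(\Omega_{\neg\ell})$, on the same copy. By closedness, a model $\mu$ falsifies this clause exactly when $\varphi(\mu)$ falsifies $\ell$.

Clauses of $G$ do not change. A clause of $E'$ becomes a consequence of $E$, which we derive by case analysis. A resolution on a non-auxiliary variable remains valid.

For a resolution on an auxiliary variable, use case analysis on the $m$ variables of its copy. An assignment either falsifies a clause of $E$, or is a model and falsifies the replacement of one of the two pivot literals. In the second case, use the premise containing that literal. Each line thus costs at most $2^{m+1}$ lines. ∎

If $E'$ is functional, there is only one map $\varphi$. The set $\Omega_\ell$ then consists of the models forcing $\ell$ given $\emptyset$, which are also the models compatible with $\ell$. If there is no leak of depth 1, this set is closed. This proves part 3 of Theorem 5.

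### 5.2 Arbitrary Encodings

Lemma 10 does not cover Example 4. There $\Omega_z$ would have to be defined by a nonempty subset of $\{x_1,x_2\}$, and $\Omega_{\neg z}$ by a nonempty subset of $\{x_3,x_4\}$. The model $0000$ would lie in neither.

We replace the fixed translation by one that depends on the path taken through the refutation. A *pair* $(\rho,L)$ consists of a set $\rho$ of literals of $E'$ and a closed set $L\subseteq\Omega$. A *step* by a set $\sigma$ of literals of $E'$ produces the pair
$$(\rho,L)\cdot\sigma=\big(\rho\cup\sigma,\ \mathrm{hull}\{\mu\in L:\mu\text{ forces }\sigma\text{ given }\rho\}\big).$$
A pair is *safe* if, after any sequence of zero or more steps, all members of the second component are compatible with the first. We use three properties.

- Steps preserve safety.
- If $\mu'$ and $\mu$ are models of $E'$ and $E$ with the same inputs, the *point pair* $(\mu',\{\mu\})$ is safe. A step either leaves it unchanged or empties its second component.
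- If there is no leak, $(\emptyset,\Omega)$ is safe.

For the last property, take a shortest sequence of steps violating safety. It is nonempty, and each step enlarges $\rho$. The set whose hull is taken in the last step is nonempty. Its members are compatible with the previous $\rho$ and force the final one, so the final $\rho$ is a partial assignment. The sequence is therefore a leak.

The simulation keeps one safe pair per copy. The difficulty is that different paths may produce exponentially many combinations of pairs. We control this by considering how often the part of a line within one copy recurs in the refutation.

If it recurs often, we either reset the pair to a value independent of the path, or find a model of $E'$ that eliminates many lines. The second option resembles the removal of frequent literals by Clegg, Edmonds and Impagliazzo (1996) and by Ben-Sasson and Wigderson (2001). If it recurs rarely, recursive calls on much smaller sets of lines carry us past it.

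**Proposition 11.** *Fix $E$ and $E'$, and suppose that $E$ has no leak with respect to $E'$. If $\mathrm{Res}(I,E')\le S$ and $S\ge4$, then $\log\mathrm{Res}(I,E)\le2^{O(\sqrt{\log S\log\log S})}$.*

The proof is in the Appendix.

## 6. Encoding Linear Constraints with Few Variables

We now compare $\mathsf{MDD}$ with all encodings that have few variables, whatever their number of clauses.

### 6.1 Linear Integer Constraints in a Fixed Order

**Theorem 12.** *Suppose that an LI constraint has an MDD of width $W$, and let $E$ be an encoding of it with $m\le W-2$ variables. Then $\mathsf{MDD}$ beats $E$. More precisely, for every $N\ge3$ there is an instance $I$ with $O(N^2)$ copies and $O(N^3+N^2m^2)$ clauses such that*
$$\mathrm{Res}(I,\mathsf{MDD})=O(N^3+N^2m^2),\qquad\mathrm{Res}(I,E)\ge e^{(N-2)/(4m)}.\tag{2}$$
*All constants are absolute.*

*Proof.* Take $W$ satisfiable nodes $\nu^1,\dots,\nu^W$ on one level. Their solution sets are nested, say $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_W$. Form a solution $p_j$ from a prefix leading to $\nu^j$ and a suffix in $A_j\setminus A_{j-1}$. Extend it to a model $\mu_j$ of $E$.

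If $\mu_j\notin\mathrm{hull}\{\mu_{j+1},\dots,\mu_W\}$, some variable is constant on $\mu_{j+1},\dots,\mu_W$ and has the other value in $\mu_j$. A variable can do this for only one $j<W$. Since $m<W-1$, some $\mu_j$ lies in the hull of the later models.

For each variable, choose a later model agreeing with $\mu_j$ on it. This gives a set $T_1$ of at most $m$ later models with $\mu_j\in\mathrm{hull}(T_1)$. By (M2), they all force $\rho_1=\{\neg z_{\nu^j}\}$. By (M1), $\mu_j$ is incompatible with $\rho_1$.

This is a leak of depth 1 with $h=O(n)$. There are at least three solutions, so $m\ge2$ and $\kappa\le m$. Since $n\le|X|\le m$, Proposition 9 gives (2). ∎

The encoding $\mathsf{MDD}$ has $O(nW)$ auxiliary variables. Its number of variables is thus optimal within a factor $O(n)$ among the encodings that it does not beat.

With $N=m^2$, the bounds in (2) are $O(m^6)$ and $2^{\Omega(m)}$. The short refutation uses polynomially many clauses of the diagram, however large the diagram is. This gives some support to generating diagrams lazily (Abío & Stuckey, 2012).

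### 6.2 Pseudo-Boolean Constraints in All Orders

A solution of a PB constraint is *maximal* if changing any false input to true violates the constraint.

**Theorem 13.** *Consider a PB constraint with $n$ inputs and $M\ge3$ maximal solutions.*

1. *Every encoding with $m<M$ variables is beaten by $\mathsf{MDD}$ for some order of the inputs, with the bounds of Theorem 12.*
2. *There is an encoding with $M+n$ variables that is not beaten by any encoding in which the inputs occur only negatively. This includes $\mathsf{MDD}$ in every order.*

*Proof.* 1. Extend each maximal solution $p$ to a model $\mu_p$. If $\mu_p$ is outside the hull of the others, it differs from all of them on some variable. Since $M\ge3$, one variable cannot do this for two solutions. So some $\mu_p$ lies in the hull of the others, and hence in the hull of at most $m$ of them.

Order the inputs so that those true in $p$ come first. Let $\nu$ be the node reached by setting them all to true. By maximality, the only solution of $\nu$ sets all remaining inputs to false. Every other maximal solution has a true input among the remaining ones, so it forces $\neg z_\nu$ by (M2). By (M1), $\mu_p$ is incompatible with $\neg z_\nu$. Apply Proposition 9 as before.

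2. Introduce a variable $s_p$ for each maximal solution $p$. Require exactly one of these variables to be true, and add $\neg s_p\vee\neg x_i$ whenever $x_i$ is false in $p$. This is an encoding $E$.

Let $E'$ contain the inputs only negatively, and fix a model of $E'$ over each $p$. If $s_p$ is true in $\mu$, let $\varphi(\mu)$ take its inputs from $\mu$ and its auxiliary values from the model over $p$. This satisfies $E'$, because the inputs of $\mu$ are at most those of $p$.

Each $\Omega_\ell$ is defined by a conjunction of literals $\neg s_p$, so it is closed. Lemma 10 completes the proof. ∎

**Example 14.** For $n\ge3$, the constraint $x_1+\dots+x_n\le\lfloor n/2\rfloor$ has $M=\binom n{\lfloor n/2\rfloor}$. So every encoding of polynomial size is, for large $n$, beaten by $\mathsf{MDD}$ in some order, an encoding with only $O(n^2)$ clauses.

## 7. Conclusion

Whether one fixed encoding can be exponentially better than another in resolution is decided by a finite property of their models. This property is unaffected by clauses added for propagation. It shows that the size of the MDD encoding is nearly necessary for its strength in resolution, and that no family of polynomial-size encodings of cardinality constraints is best on all instances.

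Two questions remain. We do not know whether the simulation in Proposition 11 can be made polynomial. Our separations also use many copies of the constraint, so they do not settle the case of clauses together with a single large linear objective.

## Appendix A. Proofs

### Proof of Lemma 6

This is Stålmarck's refutation. For $j\le k$, let $D_{j,k}=\bigvee_{i\le k}\neg u_{ji}$. Resolving along the chain of $j$ gives $D_{j,N}$.

Let $j\le k<N$ and $l=k+1$. Resolve $D_{l,l}$ with $u_{ll}$, and then with $\neg u_{lj}\vee\neg u_{ji}\vee u_{li}$ for each $i\le k$ other than $j$. This gives
$$\neg u_{lj}\vee\bigvee_{i\le k,\ i\ne j}\neg u_{ji}.$$
Resolving with $u_{lj}\vee u_{jl}$ and then with $D_{j,l}$ gives $D_{j,k}$. Finally, resolve $D_{1,1}$ with $u_{11}$.

Each of the $O(N^2)$ clauses $D_{j,k}$ takes $O(N)$ lines, and no line has more than two positive literals. ∎

### Proof of Lemma 7

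For $s_t$, resolve the last clause in (1) with the unit clauses of $J_t$, and restrict by $\rho_t$.

Now consider $J_{j-1}[E']|\rho_{j-1}$. For a gadget $g$, let $\Lambda_g$ consist of the literals of $\rho_j\setminus\rho_{j-1}$ in all its copies. We first derive two kinds of clauses.

(i) *The clause $\neg\beta\vee\neg\Lambda_g$, for $\beta$ with flag 0.* Restricting further by $\beta\cup\Lambda_g$ leaves a formula containing a duplicate of $J_j[E']|\rho_j$. By Lemma 1, this takes at most $s_j$ lines.

(ii) *The clause $\neg\beta\vee\ell$, for $\beta$ with flag 1 and $\ell\in\Lambda_g$.* In the unrestricted formula, derive $\neg\beta\vee\neg\rho_{j-1}\vee\ell$ by case analysis along the tree defining $H_j$, on the copy containing $\ell$. Rejecting leaves use (W2), and the other leaves use (1). Then restrict by $\rho_{j-1}$. This takes $O(\kappa(h+|X|))$ lines.

For a variable $v$ of $\mathrm{OP}_N$, let $\Lambda_v$ be the union of $\Lambda_g$ over its two gadgets, so that $|\Lambda_v|=k_j$. An *image* of a clause replaces each $\neg v$ by $\neg\Lambda_v$, and each positive $v$ by one literal of $\Lambda_v$. A line of the refutation in Lemma 6 has at most $k_j^2$ images. We derive them all.

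An image of an axiom follows by case analysis on at most 12 shares. If the assignment falsifies the axiom, use (W3). If it satisfies a positive literal, both flags of that variable are 1 and (ii) applies. If it satisfies a negative literal, one flag is 0 and (i) applies.

For an image of the resolvent of $A\vee v$ and $A'\vee\neg v$, take the corresponding image of $A'\vee\neg v$. Resolve it with the $k_j$ corresponding images of $A\vee v$.

The empty clause is its own image. Adding up the lengths gives the bound. ∎

### Proof of Lemma 8

Suppose that $J_{j-1}[E]|\lambda_{j-1}$ has a refutation whose length $S$ is below both terms of the minimum.

**The restriction.** Independently for each variable $v$ of $\mathrm{OP}_N$, choose one of its two gadgets uniformly and *fix* it as follows:

- give its shares a uniform assignment with flag 1;
- give each of its constraint copies a uniform member of $T_j$;
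- give its other variables uniform values.

In the other gadget, which we call *open*, apply $\lambda_j$ to every copy. All these assignments agree with $\lambda_{j-1}$.

Call a variable *free* unless it is a variable of a copy that $\lambda_j$ assigns. A free variable of a copy takes both values on $T_j$. Hence every literal on a free variable becomes true with probability at least $1/(2\kappa)$.

Put $w=\lceil N/2\rceil-1$. A line containing free variables from the gadgets of at least $w$ different $v$ stays unsatisfied with probability at most $e^{-w/(2\kappa)}<1/S$. So some restriction satisfies all these lines. We apply it and work with the restricted refutation.

Only free variables of open gadgets remain. The *$v$-part* of a line consists of its literals in the open gadget of $v$. Every line has fewer than $w$ nonempty parts.

**Provable parts.** The clauses (W1), (W2) and the copies of $E$ in fixed gadgets are satisfied. In the open gadget of $v$, they leave a formula $\Gamma_v$. The only other axioms come from (W3).

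For $\varepsilon\in\{0,1\}$, choose an assignment $\beta^\varepsilon$ to the shares with flag $\varepsilon$. The formula $\Gamma_v|\beta^1$ is satisfied by giving every copy a member of $T_j$. The formula $\Gamma_v|\beta^0$ is a duplicate of $J_j[E]|\lambda_j$. Regarding $\beta^\varepsilon$ as two unit clauses, neither formula $\Gamma_v\wedge\beta^\varepsilon$ has a refutation of length at most $S$.

Call a $v$-part *$\varepsilon$-provable* if it has a derivation from $\Gamma_v\wedge\beta^\varepsilon$ consisting only of $v$-parts of lines. There are at most $S$ distinct $v$-parts. So the empty clause is not $\varepsilon$-provable for either $\varepsilon$.

**States.** A *state* is a linear order $\preceq$ on $[1,N]$, together with an element $f(i)\prec i$ for each $i$ other than the least. For the least element, put $f(i)=N+1$.

A state defines an assignment $\theta$: the variable $u_{ik}$ is true when $i\preceq k$, and $c_{ik}$ is true when $k<f(i)$ as integers. The only clause of $\mathrm{OP}_N$ that $\theta$ falsifies is $\neg c_{iN}$, for the least element $i$.

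The variable $u_{ik}$ *mentions* $i$ and $k$, and $c_{ik}$ mentions $i$. A line mentions whatever is mentioned by the variables $v$ for which its $v$-part is nonempty. Call a line *good* if there is a state such that:

- the line does not mention the least element; and
- for every $v$, its $v$-part is not $\theta(v)$-provable.

The empty clause is good. Let $D$ be the first good line, and take such a state. We rule out each way of deriving $D$.

*Tautologies and axioms.* If $D$ is a tautology or contains a clause of some $\Gamma_v$, one of its parts is provable for both values of $\varepsilon$.

Suppose that $D$ contains a restricted clause of (W3), arising from a clause $A$ of $\mathrm{OP}_N$. Then $D$ has a nonempty part for every variable of $A$. As $D$ does not mention the least element, $\theta$ satisfies $A$. Fixed gadgets have flag 1, so the assignments $\beta^{\theta(v)}$ satisfy the restricted clause. Some $v$-part of $D$ therefore contains a literal of $\beta^{\theta(v)}$, and is $\theta(v)$-provable.

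*Weakening.* An earlier line contained in $D$ would be good for the same state.

*Resolution.* Suppose that $D$ contains the resolvent of two earlier lines, with the pivot in the open gadget of $v$.

If $v$ mentions the least element $i$, we first change the state. Together, $D$ and $v$ mention at most $2w<N$ elements. Choose an unmentioned element $i'$, move it to the bottom of the order, and put $f(i)=i'$ and $f(i')=N+1$. This is again a state. Only variables mentioning $i$ or $i'$ change value, and the parts of $D$ for those variables are empty. So $D$ is good for the new state.

Now neither premise mentions the least element. For $v'\ne v$, their $v'$-parts are contained in that of $D$, so they are not $\theta(v')$-provable. Their $v$-parts cannot both be $\theta(v)$-provable, since that of $D$ would then be too. So one premise is good, contradicting the choice of $D$. ∎

### Proof of Proposition 11

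Let both encodings have at most $m$ variables. Constants may depend on $m$, and logarithms are to base 2.

**Blocks.** Give every copy fresh inputs, tied to the old ones by equivalence clauses added to $G$. This multiplies $\mathrm{Res}(I,E')$ by at most $2m+1$. Identifying the variables again turns a refutation of the new instance into one of the old instance. We may therefore assume that the copies are disjoint.

Each copy is a *block*. Every other variable is a block of its own, for which both encodings are empty. In such a block all sets of models are closed, so there is no leak. Thus $(\emptyset,\Omega_i)$ is safe for every block $i$, where $\Omega_i$ is its set of models under $E$.

Take a shortest strict refutation of $I[E']$. After adjusting $S$ by a constant factor, it has at most $S$ lines. Every variable occurring in it is a pivot somewhere. So at most $S$ blocks occur, and we ignore the others.

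Order the lines as they appear. For a line $v$, let $\rho_i(v)$ be the set of negations of its literals in block $i$.

**Positions.** A *position* $b$ gives each block $i$ a safe pair $b(i)=(\rho_i,L_i)$. It *falsifies* a line $v$ if $\rho_i\supseteq\rho_i(v)$ for all $i$. A position with pairs $(\rho_i',L_i')$ *refines* $b$ if $\rho_i'\supseteq\rho_i$ and $L_i'\subseteq L_i$ for all $i$.

To $b$ we attach the following clause over the variables of $I[E]$:
$$\mathrm{Cl}(b)=\bigvee_i\neg\mathrm{lit}(L_i).$$
It is a tautology if some $L_i$ is empty.

*Splitting rule.* Fix $b$ and a block $i$. Suppose that for each $\mu\in L_i$ we have derived $\mathrm{Cl}(b_\mu)$ for some position $b_\mu$. Suppose that the closed set of $b_\mu$ contains $\mu$ in block $i$, and contains $L_j$ in each block $j\ne i$. Then $\mathrm{Cl}(b)$ follows in $2^{m+1}$ more lines.

To see this, use case analysis on the variables of block $i$. An assignment $\alpha$ that is not a model falsifies a clause of $E$. If $\alpha$ is a model outside $L_i$, then $\mathrm{Cl}(b)\vee\neg\alpha$ is a tautology, because $L_i$ is closed. If $\alpha\in L_i$, this clause contains $\mathrm{Cl}(b_\alpha)$.

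**Operators and cost.** An *operator* $f$ consists of one map $f_i$ from safe pairs to safe pairs for each block $i$. It acts on positions block by block. A *point operator* sets one block to a given point pair and leaves the others unchanged. There are at most $4^mS$ point operators. Put $B=4^{m+1}S$.

Let $V$ be a set of lines that are not axioms, and let $b$ falsify a line $u$. An *exit* for $(V,b,u)$ is a position that refines $b$ and falsifies a line $v\le u$ outside $V$.

We say that $V$ has *cost* at most $c$ if there is a set $\mathcal F(V)$ of at most $c$ operators with the following property:

> Whenever a position $b$ falsifies a line $u$, the clause $\mathrm{Cl}(b)$ has a derivation of length at most $c$ from $I[E]$ and the clauses of those exits for $(V,b,u)$ that have the form $f(b)$ with $f\in\mathcal F(V)$.

The set $\mathcal F(V)$ must not depend on $b$ or $u$. The identity operator handles the case $u\notin V$. Let $c(s)$ be the least common bound on the cost of all sets with at most $s$ lines. Then $c$ is nondecreasing, and $c(s)=1$ for $s<1$.

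**Small sets.** We claim that a set $V$ of size $s$ has cost at most $B^s$. Let $\mathcal F(V)$ consist of all compositions of at most $s$ point operators.

Suppose that $u\in V$ has its pivot in block $i$. For each $\mu\in L_i$, safety gives a model $\mu'\supseteq\rho_i$ of $E'$ with the same inputs. Replacing $b(i)$ by $(\mu',\{\mu\})$ gives a position that refines $b$ and falsifies a premise of $u$.

Continue from that premise, and combine the cases by the splitting rule. After at most $s$ rounds we are outside $V$. Both the length and the number of operators are at most $B^s$.

**Large sets.** Let $Q\ge2$ be a parameter, and put
$$\tau=\lfloor\log S\rfloor+2,\qquad\Delta=4\cdot3^m\tau Q.$$
Let $|V|=s>2Q$ and write $\gamma=c(s/Q)$. We show in four steps that $V$ has cost at most
$$(B^{\tau+1}\gamma)^{\tau+1}+B\,c\big((1-1/\Delta)s\big).\tag{3}$$

*Step 1: heavy and light blocks.* A block $i$ is *heavy* at $v\in V$ if at least $s/\Delta$ lines $v'\in V$ have $\rho_i(v')=\rho_i(v)$. Otherwise it is *light* at $v$. Let $\mathrm{Lt}(v)$ be the set of blocks light at $v$.

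There are at most $3^m$ values of $\rho_i(v)$, so each block is light at no more than $3^ms/\Delta$ lines. By counting, for any set $A$ of blocks, at most $2\cdot3^ms/\Delta=s/(2\tau Q)$ lines $v\in V$ satisfy
$$|\mathrm{Lt}(v)\cap A|>|A|/2.\tag{4}$$

Given $v_0,\dots,v_k\in V$, let $U(v_0,\dots,v_k)$ consist of $v_k$ and all lines of $V$ satisfying (4) for one of the sets
$$A=\mathrm{Lt}(v_j)\cap\dots\cap\mathrm{Lt}(v_k),\qquad\max\{0,k-\tau+1\}\le j\le k.$$
This set depends only on the last $\tau$ lines of the sequence. Its size is at most $1+s/(2Q)\le s/Q$, so it has cost at most $\gamma$.

Fix a corresponding family $\mathcal F(U)$ for each such set $U$, and let $\mathcal F^*$ be their union. Then $|\mathcal F^*|\le B^\tau\gamma$.

*Step 2: runs.* Let $b$ falsify $u\in V$. A *run* from $(b,u)$ starts with $b_0=b$ and $v_0=u$. To extend it from index $j-1$ to $j$, put $U_j=U(v_0,\dots,v_{j-1})$ and proceed as follows.

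- Choose $f^j\in\mathcal F(U_j)$ and a line $v_j\in V\setminus U_j$ with $v_j<v_{j-1}$, such that $f^j(b_{j-1})$ refines $b_{j-1}$ and falsifies $v_j$.
- Obtain $b_j$ from $f^j(b_{j-1})$ by *resetting* every block $i$ that is heavy at $v_j$ to the pair $b(i)\cdot\rho_i(v_j)$.

A reset uses the initial position $b$. By induction, every $b_j$ refines $b$ and falsifies $v_j$.

Consider $\tau$ consecutive lines of a run and intersect their sets of light blocks, one after another. Since $v_j\notin U_j$, each line after the first at least halves the intersection. As $2^{\tau-1}>S$, it becomes empty. Thus every block is heavy at one of any $\tau$ consecutive lines.

Let $f^0$ be a start symbol. The *signature* of a run ending at index $k$ is the list of its last $\tau$ pairs $(f^j,v_j)$, or of all of them if there are fewer. Over all $b$ and $u$, the number of signatures is at most
$$Z=(B^{\tau+1}\gamma)^\tau.$$

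The signature determines $v_k$ and $U_{k+1}$. It also determines an operator $g$ with $b_k=g(b)$, as follows. If block $i$ is reset at an index $j\ge1$ in the signature, take the last such $j$. Then $g_i$ is the step by $\rho_i(v_j)$, followed by $f_i^{j+1},\dots,f_i^k$. Otherwise $k<\tau$, the signature covers the whole run, and $g_i=f_i^k\circ\dots\circ f_i^1$.

*Step 3: restarts.* For a point operator $\pi$ that sets block $i$ to $(\mu',\{\mu\})$, put
$$V_\pi=\{v\in V:\rho_i(v)\subseteq\mu'\}.$$
Call $\pi$ *useful* if $|V_\pi|\le(1-1/\Delta)s$.

For each useful $\pi$ such that $\pi(b)$ refines $b$, the position $\pi(b)$ falsifies $u$. Derive $\mathrm{Cl}(\pi(b))$ once, using the cost bound for $V_\pi$.

That derivation assumes clauses of exits $f(\pi(b))$ with $f\in\mathcal F(V_\pi)$. Each such exit refines $\pi(b)$ and falsifies a line $v\le u$ outside $V_\pi$. If $v\notin V$, it is an exit for $(V,b,u)$. If $v\in V$, its set of literals in block $i$ contains both $\mu'$ and $\rho_i(v)\not\subseteq\mu'$, so this set is contradictory. By safety, the corresponding closed set is empty, and the assumed clause is a tautology.

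*Step 4: the derivation.* For every signature of a run from $(b,u)$, we derive $\mathrm{Cl}(b_k)$, treating the signatures in increasing order of $v_k$. The run with $k=0$ then gives $\mathrm{Cl}(b)$.

Take a run with the given signature. The cost bound for $U_{k+1}$ derives $\mathrm{Cl}(b_k)$ in at most $\gamma$ lines from the clauses of at most $\gamma$ exits $b'=f(b_k)$, with $f\in\mathcal F(U_{k+1})$. Each $b'$ falsifies a line $v\notin U_{k+1}$ with $v\le v_k$. Since $v_k\in U_{k+1}$, we have $v<v_k$.

If $v\notin V$, then $b'=(f\circ g)(b)$ is an exit for $(V,b,u)$.

If $v\in V$, then $(f,v)$ extends the run to a position $b_{k+1}$ whose clause has already been derived. Pass from $b'$ to $b_{k+1}$ by resetting one heavy block at a time. All intermediate positions refine $b$. We derive their clauses in reverse order by the splitting rule.

Consider the reset of block $i$, and write $b(i)=(\rho,L)$. Let $\mu$ belong to the closed set of this block before the reset, so that $\mu\in L$. There are two cases.

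- If $\mu$ forces $\rho_i(v)$ given $\rho$, it belongs to the closed set after the reset. Use the position after the reset.
- Otherwise, some model $\mu'\supseteq\rho$ of $E'$ has the inputs of $\mu$ and violates $\rho_i(v)$. Let $\pi$ set block $i$ to $(\mu',\{\mu\})$. Then $\pi(b)$ refines $b$, and $\pi$ is useful because $i$ is heavy at $v$. Use $\pi(b)$, whose clause was derived in Step 3.

So $\mathrm{Cl}(b')$ takes at most $2^{m+1}S$ lines, and each signature takes at most $B\gamma$. Including Step 3, the total length is at most $ZB\gamma+B\,c((1-1/\Delta)s)$.

Let $\mathcal F(V)$ consist of:

- the identity;
- all $f\circ g$, with $f\in\mathcal F^*$ and $g$ determined by a signature;
- all $f\circ\pi$, with $\pi$ useful and $f\in\mathcal F(V_\pi)$.

This family is independent of $b$ and $u$. It has at most $1+ZB^\tau\gamma+B\,c((1-1/\Delta)s)$ members. Both bounds are at most (3).

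**Solving the recurrence.** The bounds for small and large sets give, for all $s\le S$,
$$c(s)\le B^{2Q}+\big(B^{\tau+1}c(s/Q)\big)^{\tau+1}+B\,c\big((1-1/\Delta)s\big).$$
After expanding the last term $O(\Delta\log S)$ times, its argument is below 1. Using monotonicity and taking logarithms, we obtain
$$\log c(s)\le O(Q\log^3S)+(\tau+1)\log c(s/Q).$$
Consequently,
$$\log c(S)\le O(Q\log^3S)\,(\tau+1)^{1+\log S/\log Q}.$$
For $Q=2^{\sqrt{\log S\log\log S}}$, this is $2^{O(\sqrt{\log S\log\log S})}$.

**The refutation.** Let $V$ contain all lines that are not axioms. Let $u$ be the empty clause, and put $b(i)=(\emptyset,\Omega_i)$ for every block. We obtain a derivation of $\mathrm{Cl}(b)$ of length at most $c(S)$, using clauses of exits that falsify axioms.

Consider an exit with pairs $(\rho_i,L_i)$ that falsifies an axiom $v$. If some $L_i$ is empty, its clause is a tautology. Otherwise, by safety, each $\rho_i$ extends to a model of $E'$. So $v$ is not a clause of $E'$, and must belong to $G$.

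Each $\rho_i(v)$ then consists of input literals. By compatibility, these hold throughout $L_i$, so the clause of the exit contains $v$. The derivation is therefore a derivation from $I[E]$ alone.

Finally, $\mathrm{Cl}(b)=\bigvee_i\neg\mathrm{lit}(\Omega_i)$, and every model of block $i$ satisfies $\mathrm{lit}(\Omega_i)$. Case analysis removes the literals of each block in $2^{m+1}$ lines. This gives a refutation of $I[E]$ of length at most $c(S)+2^{m+1}S$. ∎
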